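\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Simplifying the Analysis of Top-Two Expected Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Top-two expected improvement (TTEI) is a Bayesian rule for finding the best of finitely many Gaussian arms. Its optimality guarantees rest on a theorem of Qin, Klabjan and Russo: the sampling proportions settle near their optimal values after a time with finite mean. The original proof, like its later adaptations to other top-two rules, begins with a long argument that every arm is explored sufficiently. We give a short, self-contained proof that needs no such argument. One inequality shows that the algorithm's first choice is the best arm whenever both of its choices are well sampled. The same inequality prevents any other arm from exceeding its optimal share. The proof applies to all independent Gaussian priors, proper or improper, and shows that every moment of the convergence time is finite.
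\end{abstract}

\section{Introduction}

Expected improvement (EI) \cite{jones} is a standard way of deciding where to measure an unknown objective. When the domain is a finite set of arms and the aim is to identify the best one, EI spends too few measurements on the inferior arms. \citet{qkr} repaired this using the top-two idea of \citet{russo}. Their rule, \emph{top-two expected improvement} (TTEI), names a leader and a challenger in each period and tosses a coin to decide which to measure. Their main theorem states that the sampling proportions of TTEI reach, and remain in, any neighborhood of the optimal proportions within finite expected time.

The rule is simple, but its analysis takes fourteen lemmas and three propositions. The chief obstacle is an apparent circularity: good sampling decisions seem to need accurate estimates of all the means, and accurate estimates need good sampling decisions. The original proof breaks the circle with a \emph{sufficient exploration} result, which says that each of the $k$ arms eventually has $\sqrt{n/k}$ samples at time $n$. It then constructs a chain of random times after which the estimates, the leader, and finally the proportions are correct.

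In this paper we show that there is no circle to break. To know that the leader is the best arm, it suffices that the leader and the challenger be well sampled, however little is known about the other arms. This condition can fail only rarely, because these are the two arms being measured. We therefore count the exceptional periods, rather than prove that they come to an end, and pass directly to the sampling proportions. Accuracy of the estimates comes last, as a consequence.

\paragraph{Further related literature.}
The strategy of \citet{qkr} was carried over to top-two Thompson sampling by \citet{shang}, and \citet{revisited} organized it into a modular analysis of many top-two rules. That is the most streamlined version we know, and it still starts from sufficient exploration. The fluid analysis of \citet{fluid} concerns a rule with forced exploration. The recent expected sample size bounds of \citet{nguyen}, for a Bernoulli top-two rule, assume sufficient exploration, import it from \cite{revisited}, or force it. \citet{chen} prove almost sure convergence for a rule related to TTEI, which does not by itself bound the expected convergence time.

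Closest to our argument are two finite-time analyses of other top-two rules. \citet{ebtc} work on a concentration event with a fixed horizon, and count the periods with a poor leader by charging each to an under-sampled member of the top two. A similar count appears in the analysis of LUCB \cite{lucb}. \citet{ttucb}, following \citet{apt}, combine the pigeonhole principle with a study of the last measurement of an over-sampled arm. We borrow both devices. In \cite{ebtc,ttucb} they bound a stopping time, with a leading constant twice the optimal one for $\beta=1/2$, and the exact constant requires a separate asymptotic proof. From \cite{russo,qkr} we keep the comparison between sample counts and cumulative sampling probabilities, and the observation that it is enough to rule out over-sampling.

\subsection{Main Contributions}
\begin{description}
\item[A simpler proof:] We prove Theorem 1 of \citet{qkr} with five short lemmas. The only outside tools are the Gaussian tail bound and the Azuma--Hoeffding inequality. The key step is the two-sided inequality \eqref{eq:key}, which both identifies the leader and balances the challengers. We need no sufficient exploration result, no self-normalized martingale bound, no chain of random times, and no induction over under-sampled or over-sampled sets.
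\item[A stronger conclusion:] With no further work, the proof gives all moments of the convergence time and an almost sure rate of $O(\log n/\sqrt n)$. It also treats proper priors explicitly, whereas the original proof is written for the improper prior.
\end{description}

\section{Problem Formulation}

We use the model of \cite{qkr}. The arms form a set $A=\{1,\ldots,k\}$ with $k\ge2$, and have fixed unknown means $\mu_1>\mu_2>\cdots>\mu_k$. In period $t=1,2,\ldots$ the algorithm chooses an arm $I_t$ and observes $Y_{t,I_t}$, which equals $\mu_{I_t}$ plus independent $N(0,\sigma^2)$ noise. The variance is known. Changing the unit of measurement does not affect the choices made by TTEI, so we take $\sigma=1$. Let $T_{t,i}\triangleq\sum_{\ell<t}\mathbf 1\{I_\ell=i\}$ count the measurements of arm $i$ before period $t$.

\paragraph{Prior and Posterior Distributions.}
The algorithm starts from independent priors $N(\mu_{1,i},1/a_i)$, where $a_i\ge0$ and the value $a_i=0$ stands for the improper prior. In period $t$ its belief $\Pi_t$ is the product of the distributions $N(\mu_{t,i},\sigma_{t,i}^2)$, where
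\begin{equation}\label{eq:posterior}
\sigma_{t,i}^2=\frac1{a_i+T_{t,i}}
\qquad\text{and}\qquad
\mu_{t,i}=\frac{a_i\mu_{1,i}+\sum_{\ell<t}\mathbf 1\{I_\ell=i\}Y_{\ell,I_\ell}}{a_i+T_{t,i}}.
\end{equation}
If $a_i+T_{t,i}=0$, then $\sigma_{t,i}=\infty$ and $\mu_{t,i}=\mu_{1,i}$.

\section{Sampling Rules}

Write $x^+=\max\{x,0\}$, and let $Z$ be a standard normal variable with density $\phi$ and distribution function $\Phi$. Both rules below are expressed through the positive increasing function
\[
f(x)\triangleq\E[(Z+x)^+]=x\Phi(x)+\phi(x).
\]

\paragraph{Expected Improvement.}
Let $I_t^*$ be an arm of largest posterior mean. EI measures an arm that maximizes
\[
v_{t,i}\triangleq\E_{\theta\sim\Pi_t}\big[(\theta_i-\mu_{t,I_t^*})^+\big]
=\sigma_{t,i}\,f\left(\frac{\mu_{t,i}-\mu_{t,I_t^*}}{\sigma_{t,i}}\right).
\]

\paragraph{Top-Two Expected Improvement.}
For $i\ne j$, put $s_{t,i,j}\triangleq(\sigma_{t,i}^2+\sigma_{t,j}^2)^{1/2}$ and
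\[
v_{t,i,j}\triangleq\E_{\theta\sim\Pi_t}\big[(\theta_i-\theta_j)^+\big]
=s_{t,i,j}\,f\left(\frac{\mu_{t,i}-\mu_{t,j}}{s_{t,i,j}}\right).
\]
Either measure is $+\infty$ when the standard deviation in its formula is infinite. TTEI selects a \emph{leader} and a \emph{challenger},
\[
L_t\in\argmax_{i\in A}v_{t,i}
\qquad\text{and}\qquad
C_t\in\argmax_{i\ne L_t}v_{t,i,L_t},
\]
which are denoted $I_t^{(1)}$ and $I_t^{(2)}$ in \cite{qkr}. Ties may be broken in any way. It then tosses an independent coin, and measures $L_t$ with probability $\beta$ and $C_t$ with probability $1-\beta$.

\section{Convergence to Asymptotically Optimal Proportions}

Fix $\beta\in(0,1)$. Among allocations that give the share $\beta$ to the best arm, the optimal one gathers evidence against all inferior arms at the same rate \cite{glynn,russo,gk}. It is the positive probability vector $w^\beta$ such that $w_1^\beta=\beta$ and, for some $\gamma>0$,
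\begin{equation}\label{eq:w}
\frac{\mu_1-\mu_i}{\sqrt{1/\beta+1/w_i^\beta}}=\gamma\qquad\forall i\ne1.
\end{equation}
There is exactly one such vector. Indeed, as $\gamma$ runs from $0$ to $(\mu_1-\mu_2)\sqrt\beta$, the sum of the solutions $w_2^\beta,\ldots,w_k^\beta$ of \eqref{eq:w} increases continuously from $0$ to $\infty$. For $\epsilon>0$, the convergence time is
\[
T_\beta^\epsilon\triangleq\inf\left\{N\in\mathbb N:\ |\mu_{n,i}-\mu_i|\le\epsilon\text{ and }|T_{n,i}/n-w_i^\beta|\le\epsilon\ \text{ for all }i\in A,\ n\ge N\right\}.
\]
Theorem 1 of \citet{qkr} asserts that $\E[T_\beta^\epsilon]<\infty$ and that $T_{n,i}/n\to w_i^\beta$ almost surely. Both assertions are contained in the following statement.

\begin{theorem}\label{thm:main}
Under TTEI with parameter $\beta\in(0,1)$, we have $\E[(T_\beta^\epsilon)^p]<\infty$ for all $\epsilon>0$ and $p\ge1$. Moreover, with probability 1,
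\[
\frac{T_{n,i}}n=w_i^\beta+O\left(\frac{\log n}{\sqrt n}\right)\qquad\forall i\in A.
\]
\end{theorem}

The full proof is in the appendix. To see why it works, measure the true advantage of the leader over each other arm in units of posterior standard deviation. Up to logarithmic errors, the choice of the leader ensures that its advantage over the challenger is nonnegative. Up to similar errors, the choice of the challenger ensures that this advantage is at most the positive part of its advantage over any other arm.

If the leader is not arm 1, its advantage over arm 1 is negative, so its advantage over the challenger is squeezed to nearly zero. That is impossible for two well-sampled arms with different means. If the leader is arm 1, the challenger is nearly the arm against which the evidence is weakest. By \eqref{eq:w}, such an arm cannot be far above its optimal share.

\section{Implied Optimality Results}

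Theorems 2 and 3 of \cite{qkr} turn the conclusion of Theorem \ref{thm:main} into optimality guarantees. We recall these for context only, in the case of the improper prior. Let $\Gamma_\beta^*=\gamma^2/2$. First, the posterior probability that arm 1 is not the best is almost surely $\exp(-n\Gamma_\beta^*+o(n))$. Second, for each $\alpha>1$, Chernoff's stopping rule with a threshold from \cite{gk} has error probability at most $\delta$, and its stopping time $\tau_\delta$ satisfies $\limsup_{\delta\to0}\E[\tau_\delta]/\log(1/\delta)\le\alpha/\Gamma_\beta^*$.

\section{Conclusion and Extensions to Other Rules}

For TTEI, exploration is a consequence of convergence to the optimal proportions and need not be proved first. The formulas for expected improvement enter our argument only in Lemma \ref{lem:key}, where they show that the posterior variances are finite and yield \eqref{eq:key}. The same proof therefore covers any other choice of leader and challenger with these two properties.

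\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem[Bandyopadhyay et~al.(2024)]{fluid}
A.~Bandyopadhyay, S.~Juneja, and S.~Agrawal. Optimal top-two method for best arm identification and fluid analysis. In \emph{NeurIPS}, 2024. arXiv:2403.09123.

\bibitem[Chen and Ryzhov(2019)]{chen}
Y.~Chen and I.~O. Ryzhov. Complete expected improvement converges to an optimal budget allocation. \emph{Advances in Applied Probability}, 51(1):209--235, 2019.

\bibitem[Garivier and Kaufmann(2016)]{gk}
A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.

\bibitem[Glynn and Juneja(2004)]{glynn}
P.~Glynn and S.~Juneja. A large deviations perspective on ordinal optimization. In \emph{Winter Simulation Conference}, 2004.

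\bibitem[Jones et~al.(1998)]{jones}
D.~R. Jones, M.~Schonlau, and W.~J. Welch. Efficient global optimization of expensive black-box functions. \emph{Journal of Global Optimization}, 13(4):455--492, 1998.

\bibitem[Jourdan and Degenne(2023)]{ttucb}
M.~Jourdan and R.~Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. In \emph{NeurIPS}, 2023. arXiv:2210.05431.

\bibitem[Jourdan et~al.(2022)]{revisited}
M.~Jourdan, R.~Degenne, D.~Baudry, R.~de~Heide, and E.~Kaufmann. Top two algorithms revisited. In \emph{NeurIPS}, 2022. arXiv:2206.05979.

\bibitem[Jourdan et~al.(2023)]{ebtc}
M.~Jourdan, R.~Degenne, and E.~Kaufmann. An $\varepsilon$-best-arm identification algorithm for fixed-confidence and beyond. In \emph{NeurIPS}, 2023. arXiv:2305.16041.

\bibitem[Kalyanakrishnan et~al.(2012)]{lucb}
S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone. PAC subset selection in stochastic multi-armed bandits. In \emph{ICML}, 2012.

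\bibitem[Locatelli et~al.(2016)]{apt}
A.~Locatelli, M.~Gutzeit, and A.~Carpentier. An optimal algorithm for the thresholding bandit problem. In \emph{ICML}, 2016.

\bibitem[Nguyen and Dam(2026)]{nguyen}
N.~Nguyen and T.~Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.

\bibitem[Qin et~al.(2017)]{qkr}
C.~Qin, D.~Klabjan, and D.~Russo. Improving the expected improvement algorithm. In \emph{NIPS}, 2017. Results are numbered here as in arXiv:1705.10033.

\bibitem[Russo(2016)]{russo}
D.~Russo. Simple Bayesian algorithms for best arm identification. In \emph{COLT}, 2016. arXiv:1602.08448.

\bibitem[Shang et~al.(2020)]{shang}
X.~Shang, R.~de~Heide, E.~Kaufmann, P.~M\'enard, and M.~Valko. Fixed-confidence guarantees for Bayesian best-arm identification. In \emph{AISTATS}, 2020.

\end{thebibliography}

\newpage
\appendix

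\section{Outline}
\begin{enumerate}
\item Section \ref{sec:notation} fixes a horizon $n$ and defines a good event $G_n$.
\item Section \ref{sec:prelim} gives one estimate for $f$ and shows that $G_n$ is very likely.
\item Section \ref{sec:ttei} analyzes TTEI on $G_n$ by a deterministic argument and deduces Theorem \ref{thm:main}.
\end{enumerate}

\section{Notation}\label{sec:notation}

We abbreviate $w_i\triangleq w_i^\beta$, $\beta_{\min}\triangleq\min\{\beta,1-\beta\}$ and $\Delta_{\min}\triangleq\min_{i\ne j}|\mu_i-\mu_j|>0$. For a horizon $n$, set
\[
r\triangleq\log n\qquad\text{and}\qquad m\triangleq\sqrt n\log n,
\]
so that $r^2=o(m)$ and $m=o(n)$. \emph{Throughout, $n$ is assumed to be sufficiently large.} The threshold for $n$ and the constants in $O(\cdot)$ depend only on $k$, $\beta$, the true means and the prior. They never depend on the period $t$ or on the sample path.

Once the top two have been selected in period $t$, arm $i$ is measured with probability
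\[
\psi_{t,i}\triangleq\beta\mathbf 1\{L_t=i\}+(1-\beta)\mathbf 1\{C_t=i\}.
\]
Let $\Psi_{t,i}\triangleq\sum_{\ell<t}\psi_{\ell,i}$, and let $G_n$ be the event that
\begin{equation}\label{eq:good}
|\mu_{t,i}-\mu_i|\le r\sigma_{t,i}
\quad\text{and}\quad
|T_{t,i}-\Psi_{t,i}|\le m
\qquad\forall i\in A,\ t\le n.
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{A Property of $f$}

The first lemma turns a comparison of two expected improvements into a comparison of standardized gaps.

\begin{lemma}\label{lem:f}
Let $z,z'\in\mathbb R$ and $0<s\le ns'$. If $sf(-z)\ge s'f(-z')$, then $z\le(z')^++r$.
\end{lemma}

\begin{proof}
For $x\ge0$,
\[
\phi(x)\ge\phi(x)-x\Phi(-x)=f(-x)=\int_0^\infty u\,\phi(x+u)\,du\ge\tfrac12\phi(x+1),
\]
where the last step keeps only $u\in[0,1]$. We may assume $z>0$. Put $y=(z')^+$. Since $f$ is increasing, $\phi(z)\ge f(-z)\ge f(-y)/n\ge\phi(y+1)/(2n)$. Taking logarithms gives $z^2\le(y+1)^2+2\log(2n)$, so $z\le y+1+\sqrt{2\log(2n)}\le y+r$.
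\end{proof}

\subsection{Concentration Inequalities}

We use the Gaussian tail bound $\Prob(|Z|>x)\le2e^{-x^2/2}$ for $x>0$. We also use the Azuma--Hoeffding inequality \cite{azuma}: a sum of at most $n$ martingale differences, each lying in $[-1,1]$, exceeds $x>0$ in absolute value with probability at most $2e^{-x^2/(2n)}$.

\begin{lemma}\label{lem:good}
$\Prob(G_n^c)\le4kn\,e^{-r^2/8}$.
\end{lemma}

\begin{proof}
Generate the successive noise terms of each arm in advance, and let $S_{\ell,i}\sim N(0,\ell)$ be the sum of the first $\ell$ of them for arm $i$. The first condition in \eqref{eq:good} is vacuous when $\sigma_{t,i}=\infty$. Otherwise \eqref{eq:posterior} gives
\[
\frac{\mu_{t,i}-\mu_i}{\sigma_{t,i}}=\frac{a_i(\mu_{1,i}-\mu_i)+S_{\ell,i}}{\sqrt{a_i+\ell}}
\qquad\text{with }\ell=T_{t,i}\in\{0,\ldots,n-1\}.
\]
For fixed $(\ell,i)$, the right side is normal with variance at most 1, and its mean has absolute value at most $\sqrt{a_i}\,|\mu_{1,i}-\mu_i|\le r/2$. It therefore lies outside $[-r,r]$ with probability at most $2e^{-r^2/8}$.

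For fixed $(t,i)$, the quantity $T_{t,i}-\Psi_{t,i}$ is the sum over $\ell<t$ of the martingale differences $\mathbf 1\{I_\ell=i\}-\psi_{\ell,i}$. It lies outside $[-m,m]$ with probability at most $2e^{-r^2/2}$. A union bound over the at most $kn$ pairs of each kind completes the proof.
\end{proof}

\section{Results Specific to TTEI}\label{sec:ttei}

Theorem \ref{thm:main} will follow from Lemma \ref{lem:good} and the next statement, which concerns a single sample path.

\begin{proposition}\label{prop:main}
On $G_n$, every arm $i$ satisfies $|T_{n,i}/n-w_i|=O(r/\sqrt n)$ and $|\mu_{n,i}-\mu_i|=O(r/\sqrt n)$.
\end{proposition}

To prove it, call a period $t\le n$ \emph{regular} if both $T_{t,L_t}>m$ and $T_{t,C_t}>m$, and \emph{irregular} otherwise.

\subsection{Tracking the Proportion of the Best Arm}

We show that nearly all periods are regular, and that arm 1 leads in each regular period.

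\begin{lemma}\label{lem:count}
On $G_n$, there are $O(m)$ irregular periods.
\end{lemma}

\begin{proof}
Charge each irregular period $t$ to an arm $i\in\{L_t,C_t\}$ with $T_{t,i}\le m$. Then $\Psi_{t,i}\le2m$ by \eqref{eq:good}, while $\Psi_{t+1,i}\ge\Psi_{t,i}+\beta_{\min}$. Since $\Psi_{t,i}$ is nonnegative and nondecreasing in $t$, each arm is charged at most $1+2m/\beta_{\min}$ times.
\end{proof}

Define the standardized true gap between distinct arms $i$ and $j$ by
\[
g_{t,i,j}\triangleq\frac{\mu_i-\mu_j}{s_{t,i,j}}.
\]

\begin{lemma}\label{lem:key}
On $G_n$, in every regular period $t$ all posterior variances are finite, $L_t=1$, and
\[
g_{t,1,C_t}\le g_{t,1,j}+5r\qquad\forall j\ne1.
\]
\end{lemma}

\begin{proof}
Write $L=L_t$ and $C=C_t$. The leader has been measured, so $\max_iv_{t,i}=v_{t,L}$ is finite, and hence so is every $\sigma_{t,i}$. Let $z_j\triangleq(\mu_{t,L}-\mu_{t,j})/s_{t,L,j}$ for $j\ne L$. By \eqref{eq:good}, $|z_j-g_{t,L,j}|\le2r$.

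We apply Lemma \ref{lem:f} once to each of the two choices made by TTEI. Its condition $s\le ns'$ holds both times, because $\sigma_{t,L}\le s_{t,L,C}\le\sqrt2$ and every $\sigma_{t,i}$ is at least $(a_i+n)^{-1/2}$.
\begin{itemize}
\item From $v_{t,L}\ge v_{t,I_t^*}=\sigma_{t,I_t^*}f(0)$ we get $\mu_{t,I_t^*}-\mu_{t,L}\le r\sigma_{t,L}$. As $\mu_{t,C}\le\mu_{t,I_t^*}$, this gives $z_C\ge-r$.
\item From $v_{t,C,L}\ge v_{t,j,L}=s_{t,L,j}f(-z_j)$ we get $z_C\le z_j^++r$ for all $j\ne L$.
\end{itemize}
Passing from estimated gaps to true gaps, we obtain
\begin{equation}\label{eq:key}
-3r\ \le\ g_{t,L,C}\ \le\ (g_{t,L,j})^++5r\qquad\forall j\ne L.
\end{equation}
Suppose $L\ne1$. Then $g_{t,L,1}<0$, so the choice $j=1$ yields $|g_{t,L,C}|\le5r$. But the period is regular, so $|g_{t,L,C}|\ge\Delta_{\min}\sqrt{m/2}>5r$. This contradiction shows that $L=1$. Every $g_{t,1,j}$ is positive, so the last claim is the upper bound in \eqref{eq:key}.
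\end{proof}

By Lemmas \ref{lem:count} and \ref{lem:key}, on $G_n$ we have $\psi_{t,1}=\beta$ in all but $O(m)$ periods $t\le n$. Together with \eqref{eq:good}, this gives
\begin{equation}\label{eq:best}
T_{t,1}=\beta t+O(m)\qquad\forall t\le n.
\end{equation}

\subsection{Tracking the Proportions of the Other Arms}

Next we bound the count of each inferior arm by examining the last regular period in which it is measured.

\begin{lemma}\label{lem:upper}
On $G_n$, $T_{n,i}\le w_in+O(m)$ for every $i\ne1$.
\end{lemma}

\begin{proof}
We may assume $T_{n,i}\ge w_in$. By Lemma \ref{lem:count}, arm $i$ is then measured in some regular period before $n$, and the last such period $t$ satisfies
\begin{equation}\label{eq:last}
T_{n,i}\le T_{t,i}+O(m).
\end{equation}
In particular $t\ge T_{t,i}\ge w_in/2$. By Lemma \ref{lem:key}, $L_t=1$, and therefore $C_t=i$.

Put $\eta\triangleq r/\sqrt n=m/n$, and for each arm $j$ let $x_j\triangleq(a_j+T_{t,j})/t=1/(t\sigma_{t,j}^2)>0$. Since $t\ge w_in/2$, we have $\sum_jx_j=1+O(\eta)$, and \eqref{eq:best} gives $x_1=\beta+O(\eta)$. Hence $\sum_{j\ne1}(x_j-w_j)=O(\eta)$, so some $j\ne1$ has $x_j\le w_j+O(\eta)$. For this $j$, divide the inequality of Lemma \ref{lem:key} by $\sqrt t$ to get
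\[
\frac{\mu_1-\mu_i}{\sqrt{1/x_1+1/x_i}}
\le\frac{\mu_1-\mu_j}{\sqrt{1/x_1+1/x_j}}+\frac{5r}{\sqrt t}
\le\gamma+O(\eta).
\]
The last step holds because the middle fraction is increasing in $x_1$ and $x_j$, is smooth near $(\beta,w_j)$, and equals $\gamma$ there by \eqref{eq:w}. Rearranging, and using \eqref{eq:w} for arm $i$,
\[
\frac1{x_1}+\frac1{x_i}\ge\frac{(\mu_1-\mu_i)^2}{\gamma^2}-O(\eta)=\frac1\beta+\frac1{w_i}-O(\eta).
\]
As $1/x_1=1/\beta+O(\eta)$, it follows that $x_i\le w_i+O(\eta)$. Thus $T_{t,i}\le nx_i\le w_in+O(m)$, and \eqref{eq:last} finishes the proof.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:main}.}
By \eqref{eq:best} and Lemma \ref{lem:upper}, each of the $k$ numbers $T_{n,i}-w_in$ is bounded above by $O(m)$. Their sum is $-1$, so each is $O(m)$ in absolute value. This is the first claim. It implies $\sigma_{n,i}=O(1/\sqrt n)$, and the second claim then follows from \eqref{eq:good}. \qed

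\subsection{Proof of Theorem \ref{thm:main}}

Fix $\epsilon>0$. By Proposition \ref{prop:main}, for all $n$ beyond a deterministic threshold, $G_n$ implies that $|\mu_{n,i}-\mu_i|\le\epsilon$ and $|T_{n,i}/n-w_i|\le\epsilon$ for every arm. For all large $N$, Lemma \ref{lem:good} therefore gives
\[
\Prob(T_\beta^\epsilon>N)\le\sum_{n\ge N}\Prob(G_n^c)\le4k\sum_{n\ge N}n^{1-(\log n)/8}.
\]
The right side decays faster than any power of $N$, so all moments of $T_\beta^\epsilon$ are finite. Since it tends to zero, almost surely $G_n$ holds for all large $n$, and Proposition \ref{prop:main} gives the stated rate. \qed

\end{document}
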